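\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\M{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\supp{\operatorname{supp}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Differential Regularizers and Sparse Representer Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the differential operators $L$ for which the regularizer $\|Lu\|_\M$ guarantees a sparse solution, in the weak sense that $Lu$ is carried by a Lebesgue null set. We treat homogeneous systems of constant rank, of any order and in any dimension, and all homogeneous systems in the plane. Only two families qualify: either $Lu$ is unconstrained, or its only constraint is that one block of components is the gradient of a scalar function. For every other operator, some atom of the regularizer has an absolutely continuous part, and on a bounded domain two smooth measurements suffice to exclude all sparse solutions.
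\end{abstract}

\section{Introduction}

Let $\Omega$ be a nonempty open subset of $\R^d$, $d\ge2$, and let $U,V$ be Euclidean spaces. Let $L=\sum_{|\alpha|=k}L_\alpha\partial^\alpha$ be a nonzero operator with constant coefficients $L_\alpha:U\to V$. We write $\M$ for the finite $V$-valued measures on $\Omega$, with norm $\|\mu\|_\M=|\mu|(\Omega)$, and set $E=\{u\in D'(\Omega;U):Lu\in\M\}$. We study the problem
\begin{equation}\label{eq:main}
\inf_{u\in E} f(\Phi u)+\|Lu\|_\M,\qquad \Phi u=\Big(\int_\Omega\sigma_i\cdot dLu\Big)_{1\le i\le m},
\end{equation}
where $f:\R^m\to\R\cup\{+\infty\}$ is arbitrary and the $\sigma_i:\Omega\to V$ are bounded Borel maps. When $\sigma_i\in C_c^\infty(\Omega;V)$, the $i$-th measurement is the pairing of $u$ with the test function $L^*\sigma_i$.

The representer theorems of Boyer et al.\ \cite{note,long} and of Bredies and Carioni \cite{BC} express a solution of such a problem with a few \emph{atoms}, which are the extreme points of the unit ball of the regularizer. Whether this solution is sparse depends on what the atoms look like. The note \cite{note} presents two favorable cases. If $L$ is onto, the atoms are Dirac masses \cite{FJ,UFW}. If $L$ is the gradient, they are carried by boundaries of sets \cite{Fleming,ACMM}. Which other operators could be added to this list?

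We show that there are essentially none, even if sparsity only means that $Lu$ is singular with respect to the Lebesgue measure.

Atoms with an absolutely continuous part are known for particular regularizers: the cone $(1-|x|)_+$ for the Hessian--Schatten variation \cite{ABC}, and the planar field $x/|x|$ for the Frobenius total variation \cite{BIW}. De Philippis and Rindler \cite{DPR} proved that the singular part of $Lu$ points in the \emph{wave cone}, which for constant rank operators is the union of the ranges of the symbol. This obstructs sparsity when the wave cone is smaller than $V$, and it is the idea behind the easy case of our proof. The difficulty lies with the operators whose wave cone is all of $V$, as it is for the gradient. For these we use propagation of singularities. One step is modeled on the Frobenius obstruction to decomposing normal currents \cite{Zworski,AM}. Another uses the link between divergence-free measures and invariant measures of flows, which underlies Smirnov's work \cite{Smirnov}.

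\section{Definitions and preliminaries}

\paragraph{Symbols.}
The symbol of $L$ is $L(\xi)=\sum L_\alpha\xi^\alpha$. The operator has \emph{constant rank} if the rank of $L(\xi)$ is the same for all $\xi\in\R^d\setminus\{0\}$, and it is \emph{elliptic} if these maps are injective. Shrinking $V$, we assume throughout that their ranges span $V$. We set $n=\dim V$.

\paragraph{Atoms and elementary measures.}
An \emph{atom} is an extreme point of $\{Lu:u\in E,\ \|Lu\|_\M\le1\}$. In the notation of \cite{note}, the atoms are the images under $L$ of the extreme points of $C_B$. The word \emph{singular} refers to the Lebesgue measure. A measure is \emph{elementary} if it is carried by a point or by the reduced boundary of a set of finite perimeter in $\Omega$. Elementary measures are singular.

\paragraph{Primitive maps.}
A nonzero polynomial map $p$ is \emph{primitive} if its components have no common factor. Linear maps of rank at least $2$ are examples. By unique factorization, a polynomial map which is everywhere collinear with a primitive $p$ is a polynomial multiple of $p$. Hence, if a homogeneous polynomial matrix has rank one at every $\xi\neq0$, its range is spanned by a homogeneous primitive map with no zero in $\R^d\setminus\{0\}$.

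\paragraph{Solvability and regularity.}
We use the following facts, due to Malgrange and Ehrenpreis \cite{Ehr,Hor}. A nonzero scalar operator with constant coefficients has a fundamental solution and maps $D'(\R^d)$ onto itself. If $a_1,a_2$ are coprime polynomials and $a_1(\partial)\psi_1+a_2(\partial)\psi_2=0$ on a convex open set, then $\psi=(a_2(\partial)w,-a_1(\partial)w)$ for some distribution $w$.

For a function $\phi(x,\xi)$, let $H_\phi=\nabla_\xi\phi\cdot\nabla_x-\nabla_x\phi\cdot\nabla_\xi$.

\begin{theorem}[{H\"ormander \cite[Theorem 26.1.1]{Hor}}]\label{thm:H}
Let $T$ be a scalar differential operator with smooth real coefficients and principal symbol $\phi$. If $T\nu=0$, then the wave front set $WF(\nu)$ is contained in $\{\phi=0\}$ and is invariant under the flow of $H_\phi$.
\end{theorem}

\paragraph{A map with few invariant measures.}
One family of operators will require the following result.

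\begin{theorem}[{Fayad and Katok \cite[Theorem 3.3]{FK}}]\label{thm:FK}
The annulus $[0,1]\times\T$ has a $C^\infty$ diffeomorphism, which is a $C^\infty$ limit of conjugates of rotations, whose only ergodic invariant probability measures are the area and the uniform measures on the two boundary circles.
\end{theorem}

\section{A classification theorem}

\begin{assumption}\label{ass}
There is a homogeneous constant coefficient operator $\tilde L$ with values in $V$, of constant rank $r$, such that $L(\xi)$ and $\tilde L(\xi)$ have the same range for almost every $\xi$.
\end{assumption}

This holds if $L$ has constant rank. It also holds for every $L$ when $d=2$. Indeed, choose homogeneous polynomial maps $p_1,\dots,p_r$ forming a basis of the range of $L(\xi)$ for almost every $\xi$, with the smallest sum of degrees. Suppose that they satisfy a linear relation at some $\xi_0\ne0$. Bring its terms to their highest degree, using powers of a linear form equal to $1$ at $\xi_0$. The sum is divisible by a linear form vanishing at $\xi_0$, and the quotient can replace a $p_i$ of highest degree in the relation, contradicting minimality. So the $p_i$ are independent at every $\xi\ne0$. Their products with all monomials of suitable degrees form the columns of $\tilde L$.

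For $\xi\neq0$, let $W(\xi)$ be the range of $\tilde L(\xi)$. It depends continuously on $\xi$, so it contains the range of $L(\xi)$. We say that $L$ is
\begin{itemize}
\item of \emph{Dirac type} if $W(\xi)=V$ for all $\xi\ne0$,
\item of \emph{gradient type} if, in some linear coordinates, $V=\R^{r-1}\times\R^d$ and $W(\xi)=\R^{r-1}\times\R\xi$ for all $\xi\neq0$.
\end{itemize}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following are equivalent.
\begin{itemize}
\item[(i)] $L$ is of Dirac type or of gradient type.
\item[(ii)] Every atom is elementary.
\item[(iii)] Every atom is singular.
\item[(iv)] Every problem \eqref{eq:main} which has a solution has one for which $Lu$ is a sum of at most $m$ elementary measures.
\item[(v)] Every problem \eqref{eq:main} which has a solution has one for which $Lu$ is singular.
\end{itemize}
\end{theorem}

When sparsity fails, it already fails for least squares with two smooth measurements.

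\begin{theorem}\label{thm:two}
Let $L$ satisfy Assumption \ref{ass} and be of neither type, and let $\Omega$ be bounded. There are $\sigma_1,\sigma_2\in C^\infty(\R^d;V)$ and $y\in\R^2$ such that \eqref{eq:main} with $f=\frac12|\cdot-y|^2$ has solutions, and $Lu$ has a nonzero absolutely continuous part for each of them. Two separate refinements hold.
\begin{itemize}
\item[(a)] If $n-r\ge2$, one smooth measurement suffices, and $Lu$ is then a nonzero $C^\infty$ function for every solution.
\item[(b)] If $L$ is elliptic and $n>d$, one can take $\sigma_1,\sigma_2\in C_c^\infty(\Omega;V)$, and $\Omega$ may be unbounded.
\end{itemize}
\end{theorem}

The equivalence of (i), (ii) and (iii) extends to all strictly convex norms on $V$. For such a norm, a unit measure $\mu\in L(E)$ is extreme exactly when the only bounded scalar functions $g$ with $g\mu\in L(E)$ are constant $|\mu|$-almost everywhere. This condition does not involve the norm.

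For $d\ge3$, some hypothesis like Assumption \ref{ass} is needed. The range of $(\partial_1^2,\partial_2^2)$ on $\R^3$ is stable under multiplication by bounded functions of $x_3$, so each atom is carried by a plane. We do not classify the operators that violate the assumption.

\section{Examples of applications}

\subsection{Scalar images}
If $U=\R$, then $r=1$. The operators of Dirac or gradient type are $q(\partial)$ and $G\nabla q(\partial)$, where $q$ is a scalar polynomial and $G$ is an invertible matrix. In the plane, no other homogeneous operator has only singular atoms.

The Hessian and the higher gradients fall under both refinements of Theorem \ref{thm:two}. The trace-free Hessian $(\partial_1^2-\partial_2^2,2\partial_1\partial_2)$ and the operator $(\partial_1^3,\partial_2^3)$ are more delicate, because every direction of $V$ is the direction of some $Lu$ carried by a line. Still, neither has a sparse representer theorem.

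\subsection{Color total variation and total deformation}
The gradient of an image with $c\ge2$ channels has $n-r=c(d-1)$, whereas the two types require $n-r\in\{0,d-1\}$. For the symmetrized gradient, $2\le r<n$ and the spaces $W(\xi)$ have no common line, so it is of neither type either. Both operators are elliptic with $n>d$. Hence, for the Frobenius norm, integrating $u$ against two test functions can exclude all piecewise constant, respectively piecewise rigid, solutions. The explanation of staircasing given in \cite{note} does not extend to these regularizers.

\subsection{Curl and exterior derivatives}
The exterior derivative on $j$-forms is of gradient type for $j=0$ and of Dirac type for $j=d-1$. In between, $2\le r<n$ and the $W(\xi)$ have no common line, so sparsity fails. The first instance is the curl in $\R^3$. Smirnov \cite{Smirnov} showed that divergence-free measures need not decompose into closed curves. Theorem \ref{thm:two} gives two smooth measurements for which no solution has its curl carried by curves, surfaces, or any other set of zero volume.

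\section{Proofs}

The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(v) are clear. We first prove that (i) implies (ii) and (iv). We then prove Theorem \ref{thm:two}, and that (iii) and (v) fail when (i) does.

\subsection{The two sparse types}

If $L$ is of gradient type, then $L=(L_0,\nabla\ell)$ for some operators $L_0,\ell$, because $\xi\mapsto\xi$ is primitive. Set $L'=(L_0,\ell)$ in this case, and $L'=L$ in the Dirac case. The polynomial $\det(L'L'^T)$ is nonzero, so $L'$ is surjective on distributions on $\R^d$. Extending by zero outside $\Omega$, we obtain $L(E)=\M$ in the Dirac case. In the gradient case, $L(E)$ consists of finite measures $(\mu_0,Dw)$ with $w\in L^1_{\rm loc}(\Omega)$, and it contains all those with $w$ bounded.

Let $\mu\in L(E)$. In the gradient case, let $\mu=h|Dw|+\mu'$ be its Lebesgue decomposition with respect to $|Dw|$, so that $\mu'$ has values in $\R^{r-1}\times\{0\}$. In the Dirac case, take $w=0$, $h=0$ and $\mu'=\mu$. Write $\mu'=h'|\mu'|$. On the disjoint union $\R\sqcup\Omega$, equipped with the measure $\lambda=dt+|\mu'|$, define
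\[
\mu_t=h\,|D\mathbf 1_{\{w>t\}}|\quad(t\in\R),\qquad \mu_t=h'(t)\,\delta_t\quad(t\in\Omega).
\]
The coarea formula gives
\begin{equation}\label{eq:dec}
\mu=\int\mu_t\,d\lambda(t),\qquad\|\mu\|_\M=\int\|\mu_t\|_\M\,d\lambda(t).
\end{equation}
In the gradient case it also shows that the last block of $\mu_t$ is $D\mathbf 1_{\{w>t\}}$ for almost every $t\in\R$. Thus almost every $\mu_t$ is elementary and lies in $L(E)$. Likewise, $\mu_I=\int_I\mu_t\,d\lambda$ lies in $L(E)$ for every bounded Borel set $I$.

If $\mu$ is an atom, \eqref{eq:dec} gives $\|\mu_I\|_\M+\|\mu-\mu_I\|_\M=1$, and extremality gives $\mu_I=(\int_I\|\mu_t\|_\M\,d\lambda)\,\mu$. Hence $\mu_t=\|\mu_t\|_\M\,\mu$ for almost every $t$. This proves (ii).

Now let $\mu=Lu$ for a solution $u$. By Richter's theorem \cite{Richter}, the integrals of finitely many integrable functions are reproduced by a finite positive combination of point masses, placed outside any given null set. So some finite sum $\sum\alpha_j\mu_{t_j}$, with $\alpha_j>0$ and $\mu_{t_j}\ne0$, has the same measurements as $\mu$ and satisfies $\sum\alpha_j\|\mu_{t_j}\|_\M=\|\mu\|_\M$. If there are more than $m$ terms, their measurement vectors are linearly dependent. Move $\alpha$ along a dependence, in a direction which does not increase $\sum\alpha_j\|\mu_{t_j}\|_\M$, until a coefficient vanishes. Repeating this proves (iv).

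\subsection{Reduction to a field of directions}

Call a $V$-valued distribution $\psi$ \emph{free} if $a(\partial)\cdot\psi=0$ for every homogeneous polynomial map $a$ such that $a(\xi)\perp W(\xi)$ for all $\xi\neq0$. Every $Lu$ is free. Freeness is local and is preserved by translations and dilations.

Let $\Pi(\xi)$ be the orthogonal projection onto $W(\xi)$. Let $\kappa(\xi)$ be the $r$-th elementary symmetric function of the eigenvalues of $L(\xi)L(\xi)^T$, which is a nonzero homogeneous polynomial. The Cayley--Hamilton theorem on $W(\xi)$ gives $\kappa\Pi=LR$ for a polynomial matrix $R$ (compare \cite{Raita}). Therefore
\[
A=\kappa\,(I-\Pi)=\kappa I-LR
\]
is a homogeneous polynomial matrix, and $A(\partial)\psi=0$ for every free $\psi$.

\begin{lemma}\label{lem:range}
A compactly supported free measure $\psi$ on $\R^d$ equals $Lu$ for some distribution $u$, which can be taken smooth if $\psi$ is smooth.
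\end{lemma}
\begin{proof}
Take $u=\mathcal E*R(\partial)\psi$, where $\mathcal E$ is a fundamental solution of $\kappa(\partial)$.
\end{proof}

The main step is the following.

\begin{prop}\label{prop}
Let $L$ be of neither type and let $\Omega$ be bounded. There are a bounded, compactly supported free field $\mu$ on $\R^d$, a map $\sigma\in C_c^\infty(\R^d;V)$ with $|\sigma|\le1$, and a nonempty open set $B\subset\Omega$ such that:
\begin{itemize}
\item[(P1)] $\mu=\sigma|\mu|$ on $\Omega$, and $\mu$ has no zero in $B$;
\item[(P2)] every singular free measure $\psi$ on $\Omega$ with $\psi=\sigma|\psi|$ vanishes on $B$.
\end{itemize}
\end{prop}

\begin{proof}[Proof of the first assertion of Theorem \ref{thm:two}]
By Lemma \ref{lem:range}, $\mu=Lu_0$ on $\Omega$ for some $u_0\in E$. Take $\sigma_1=\sigma$ and $\sigma_2=\chi\sigma$, where $\chi\in C_c^\infty(B)$ is nonnegative and nonzero. Set $y=\Phi u_0+(1,0)$. Up to a constant, the objective equals
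\[
\tfrac12|\Phi u-\Phi u_0|^2+\Big(\|Lu\|_\M-\int_\Omega\sigma\cdot dLu\Big).
\]
Both terms are nonnegative and vanish at $u_0$. So the solutions are the $u$ with $\Phi u=\Phi u_0$ and $Lu=\sigma|Lu|$. The second measurement forces $|Lu|(B)>0$, and (P2) shows that $Lu$ is not singular.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
Suppose that (i) fails, and apply Proposition \ref{prop} to a ball $\Omega'$. After a translation and a dilation, $\Omega'$ and $\supp\mu$ lie in $\Omega$. Outside $\Omega'$, redefine $\sigma$ as $\mu/|\mu|$, or as $0$ where $\mu=0$. Then (P1) and (P2) hold in $\Omega$ with a Borel map $\sigma$, and the preceding argument disproves (v).

The free measures on $\R^d$ supported in $\supp\mu$ and of mass at most $1$ form a weak-$*$ compact metrizable convex set $\mathcal K$. It lies in $L(E)$ by Lemma \ref{lem:range}. By Choquet's theorem, $\mu/\|\mu\|_\M$ is the barycenter of a probability measure on the extreme points of $\mathcal K$. The barycenter formula extends to bounded Borel test functions by the monotone class theorem. Testing with $\sigma$ and $\mathbf 1_B\sigma$, we find an extreme point $\psi$ with $\int\sigma\cdot d\psi=1$ and $|\psi|(B)>0$. Then $\psi=\sigma|\psi|$, so $\psi$ is not singular.

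Suppose that $\psi=(\psi_1+\psi_2)/2$ with $\psi_i\in L(E)$ and $\|\psi_i\|_\M\le1$. Then $\int\sigma\cdot d\psi_i=1$, so $\psi_i=\sigma|\psi_i|$ and $|\psi_1|+|\psi_2|=2|\psi|$. Hence $\psi_i\in\mathcal K$ and $\psi_i=\psi$. Thus $\psi$ is an atom, and (iii) fails.
\end{proof}

Proposition \ref{prop} involves $L$ only through $W$. To prove it, we may therefore assume that $L=\tilde L$. Then $\kappa(\xi)>0$ and $\ker A(\xi)=W(\xi)$ for $\xi\ne0$. Also $r<n$, since $L$ is not of Dirac type. Several cases will follow from a local criterion.

\begin{lemma}\label{lem:local}
Let $\tau\in C_c^\infty(\R^d;V)$ be free, with no zero on the closure of a ball $D$. Suppose that no open subset of $D$ carries a nonzero singular scalar measure $\nu$ with $\tau\nu$ free. Then Proposition \ref{prop} holds.
\end{lemma}
\begin{proof}
Translate and dilate so that $\overline\Omega\subset D$. Take $\mu=\tau$ and $B=\Omega$, and let $\sigma$ be a cutoff of $\tau/|\tau|$ which agrees with it on $D$.
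\end{proof}

When $\tau$ is given by a potential, we obtain compact support by cutting off the potential away from $\overline D$.

\subsection{Regular directions and an algebraic lemma}

Let $\cP_j$ be the space of all $Lu$ with $u$ a homogeneous polynomial of degree $k+j$. It contains $(\zeta\cdot x)^jw$ whenever $w\in W(\zeta)$. In particular, $\cP_0=V$.

For $v\in V$, let $Z_v=\{\xi\ne0:v\in W(\xi)\}$. For $\xi\in Z_v$, define
\[
M_{\xi,v}\,\zeta=(dA(\xi)\zeta)\,v,\qquad\zeta\in\R^d.
\]
Differentiating $\Pi^2=\Pi$ shows that $M_{\xi,v}$ takes values in $W(\xi)^\perp$, and Euler's identity gives $M_{\xi,v}\,\xi=0$. Call $v$ \emph{regular} if $M_{\xi,v}$ is onto $W(\xi)^\perp$ for all $\xi\in Z_v$.

The tangent space of the manifold $\{(\xi,v):\xi\in Z_v\}$ is given by $M_{\xi,v}\zeta+A(\xi)\dot v=0$. So the regular $v$ are the regular values of its projection to $V$. They form a dense set by Sard's theorem, and an open set by compactness of the sphere. They are nonzero, since $r<n$.

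\begin{lemma}\label{lem:lin}
Let $p$ be a homogeneous primitive map whose values span a space $V'$ of dimension at least $3$. Let $p(\xi_1),p(\xi_2)$ be independent, and let $\pi_i$ be a linear map on $V'$ with kernel $\R p(\xi_i)$. Suppose that, for $i=1,2$, there is a linear map $M_i\neq0$ such that $M_i\xi_i=0$ and $\pi_ip(\zeta)\wedge M_i\zeta=0$ for all $\zeta$. Then $p$ is linear.
\end{lemma}
\begin{proof}
The values of $\pi_ip$ lie in the range of $M_i$, so $M_i$ has rank at least $2$. Hence $\pi_ip=f_iM_i$ for a homogeneous polynomial $f_i$ of degree $\deg p-1$. Since $(\pi_1,\pi_2)$ is injective and $p$ is primitive, $f_1$ and $f_2$ are coprime.

Let $\ell\ne0$ be a linear form on $V'$ vanishing at $p(\xi_1)$ and $p(\xi_2)$. It factors through each $\pi_i$. So $0\ne\ell\circ p=f_1m_1=f_2m_2$, where the $m_i$ are linear forms with $m_i(\xi_i)=0$. Thus $f_2$ divides $m_1$. If $f_2$ were not constant, it would vanish at $\xi_1$. This would give $\pi_2p(\xi_1)=0$, contradicting independence.
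\end{proof}

\subsection{Proof of Proposition \ref{prop} when $n-r\ge2$}\label{sec:codim2}

\begin{lemma}\label{lem:good}
There is a regular $v$ such that, for every $\xi\in Z_v$, the vectors $M_{\xi,v}\zeta$ and $A(\xi)w$ are independent for some $\zeta\ne0$ and $w\in W(\zeta)$.
\end{lemma}
\begin{proof}
Suppose not. Choose a regular $v_1$ and a point $\xi_1\in Z_{v_1}$ where the property fails. Then choose a regular $v_2\notin W(\xi_1)$ and a point $\xi_2\in Z_{v_2}$ where it fails. The spaces $W_i=W(\xi_i)$ are distinct. Set $M_i=M_{\xi_i,v_i}$.

The map $A(\xi_i)$ has rank at most one on $W(\zeta)$ when $M_i\zeta\ne0$, and hence for all $\zeta\neq0$ by continuity. This means that $\dim(W(\zeta)\cap W_i)\ge r-1$. In particular, $V_0=W_1\cap W_2$ has dimension $r-1$, and $V_1=W_1+W_2$ has dimension $r+1<n$.

If $W(\zeta)\not\subset V_1$, then $W(\zeta)\cap V_1$ has dimension at most $r-1$. It must equal both $W(\zeta)\cap W_1$ and $W(\zeta)\cap W_2$, so it equals $V_0$. Such $\zeta$ form the complement of a proper algebraic set. By continuity, $V_0\subset W(\zeta)$ for all $\zeta\neq0$.

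Let $p$ be the primitive map spanning the lines $W(\zeta)/V_0$ in $V/V_0$, a space of dimension $n-r+1\ge3$. Apply Lemma \ref{lem:lin} with the maps $\pi_i$ induced by $A(\xi_i)$. We find that $p$ is linear. It is injective and its values span $V/V_0$, so $L$ is of gradient type, a contradiction.
\end{proof}

Fix such a $v$, and consider $\tau=v+\tau_1+\dots+\tau_d$ with $\tau_j\in\cP_j$. For $e\in V$, set
\[
\phi_e(x,\xi)=e\cdot A(\xi)\tau(x).
\]
If $\nu$ is a scalar distribution and $\tau\nu$ is free, then $e\cdot A(\partial)(\tau\nu)=0$. This equation for $\nu$ has principal symbol $\phi_e$. By Theorem \ref{thm:H}, every $\phi_{e'}$ vanishes on $WF(\nu)$, and this set is invariant under every $H_{\phi_e}$. Hence
\begin{equation}\label{eq:brackets}
H_{\phi_e}^j\phi_{e'}=0\quad\text{on }WF(\nu),\qquad e,e'\in V,\ j\ge0.
\end{equation}
We choose $\tau$ so that these functions have no common zero on $\{0\}\times S^{d-1}$. For $\xi\notin Z_v$, some $\phi_e(0,\xi)$ is already nonzero.

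Let $\xi\in Z_v\cap S^{d-1}$ and $M=M_{\xi,v}$. Take $\zeta,w$ as in Lemma \ref{lem:good}, and choose $(e,e')$ dual to the pair $(M\zeta,A(\xi)w)$. Put $g_j(\eta,\tau)=(H^j_{\phi_e}\phi_{e'})(0,\eta)$ for $1\le j\le d$. Each term of $g_j$ contains exactly $j$ derivatives in $x$. So $g_j$ is a linear form in $\tau_j$ plus a polynomial in $\tau_1,\dots,\tau_{j-1}$, both with coefficients depending only on $\eta$.

The linear form is found by linearizing at $\tau=v$, where the symbols do not depend on $x$. At $\eta=\xi$ and $\tau_j=(\zeta\cdot x)^jw/j!$, its value is
\[
(e\cdot M\zeta)^{j-1}\big[(e\cdot M\zeta)(e'\cdot A(\xi)w)-(e'\cdot M\zeta)(e\cdot A(\xi)w)\big]=1.
\]
These $d$ linear forms stay nonzero for $\eta$ in a neighborhood $O\subset S^{d-1}$ of $\xi$. The triangular system $g_1=\dots=g_d=0$ therefore defines a submanifold of codimension $d$ in $O\times\prod_j\cP_j$. Since $\dim O=d-1$, its projection to $\prod_j\cP_j$ is a null set.

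Cover $Z_v\cap S^{d-1}$ by finitely many such $O$, and choose $(\tau_1,\dots,\tau_d)$ outside the corresponding null sets. Finitely many of the functions in \eqref{eq:brackets} then have no common zero on $\{0\}\times S^{d-1}$. The same holds on $D\times S^{d-1}$ for a small ball $D$ around $0$, on whose closure $\tau\ne0$. Consequently, on any open subset of $D$, every $\nu$ with $\tau\nu$ free is smooth. Lemma \ref{lem:local} applies. \qed

\subsection{Proof of Proposition \ref{prop} when $n-r=1$}

Now $A$ has rank one. Let $a$ be the primitive map spanning $W^\perp$, let $b$ be its degree, and let $V'$ be the span of its values. We have $\dim V'\ge2$, because the $W(\xi)$ span $V$. A distribution $\psi$ is free exactly when $a(\partial)\cdot\psi=0$.

Set $q_v=v\cdot a$. Then $Z_v$ is the zero set of $q_v$ in $\R^d\setminus\{0\}$, and $v$ is regular exactly when $\nabla q_v\ne0$ on $Z_v$. For a smooth field $\tau$, the operator
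\[
T\nu=a(\partial)\cdot(\tau\nu)
\]
has principal symbol $q_{\tau(x)}(\xi)$.

\begin{lemma}
At least one of the following holds:
\begin{itemize}
\item[(1)] $Z_v$ is empty for some $v$;
\item[(2)] $Z_v$ spans $\R^d$ for some regular $v$;
\item[(3)] $d=\dim V'=2$, $b\ge2$, and $Z_v\cup\{0\}$ is a line for every regular $v$;
\item[(4)] $a$ is linear.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that (1) and (2) fail. For regular $v$, the set $Z_v$ is a nonempty symmetric hypersurface, closed in $\R^d\setminus\{0\}$ and contained in a hyperplane. So $Z_v\cup\{0\}$ is that hyperplane.

If $\dim V'=2$, take regular $v,v'$ with independent projections on $V'$. Since $a$ has no zero in $\R^d\setminus\{0\}$, we have $Z_v\cap Z_{v'}=\emptyset$. This forces $d=2$, so (3) or (4) holds.

Let $\dim V'\ge3$. We claim that $a$ maps every plane through $0$ into a plane. Otherwise, by homogeneity, there are $\eta_1,\eta_2$ such that $a(\eta_1)$, $a(\eta_2)$ and $a(\eta_1+\eta_2)$ are independent. Choose a regular $v$ with $q_v$ positive at $\eta_1,\eta_2$ and negative at $\eta_1+\eta_2$. Then $q_v$ vanishes at $\eta_1+s\eta_2$ and at $s'\eta_1+\eta_2$ for some $s,s'\in(0,1)$. The span of these two vectors contains $\eta_1+\eta_2$, which therefore lies in $Z_v$. This contradiction proves the claim.

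Thus $a(\xi)$, $da(\xi)\zeta$ and $a(\zeta)$ are always dependent. The line $\R a(\xi)$ is not constant, so there are points $\xi_1,\xi_2$ at which it takes different values and has nonzero differential. Lemma \ref{lem:lin}, with $M_i=\pi_i\,da(\xi_i)$, gives (4).
\end{proof}

\paragraph{Case (1): an elliptic direction.}
Take $\tau=v\in\cP_0$. Then $T$ is elliptic, its solutions are smooth, and Lemma \ref{lem:local} applies.

\paragraph{Case (2): a frame of plane waves.}
We build a free field of almost constant direction, whose support contains a neighborhood of $0$ but no whole line through $0$.

Choose a basis $\xi_1,\dots,\xi_d$ in $Z_v$ and set $\|x\|=\max_i|\xi_i\cdot x|$. Let $R_0=3^d+1$. Let $F\geq0$ be a smooth function on $\R$ which is positive exactly where $1<|t|<2$ or $|t|>R_0$. Set $\rho_0(x)=\sum_iF(\xi_i\cdot x)$. Since $v=L(\xi_i)e_i$ for some $e_i\in U$, we have $\rho_0v=Lu_0$ with $u_0=\sum_iF_k(\xi_i\cdot x)e_i$, where $F_k$ is a $k$-th primitive of $F$.

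Let $u_v$ be a polynomial with $Lu_v=v$. Let $\chi\ge0$ be smooth, equal to $1$ for $\|x\|\le5/4$ and to $0$ for $\|x\|\ge7/4$. The field $\omega=L(\chi u_v)-\chi v$ is supported in the shell $5/4\le\|x\|\le7/4$, where $\rho_0>0$. For $\varepsilon>0$, define
\[
\rho=\rho_0+\varepsilon\chi,\qquad\tau=v+\varepsilon\,\omega/\rho,
\]
with $\tau=v$ off the shell. Then $\rho\tau=L(u_0+\varepsilon\chi u_v)$, and $\tau\to v$ in $C^\infty$ as $\varepsilon\to0$. The support of $\rho$ lies in the fixed closed set
\[
\Sigma=\{\|x\|\le2\}\cup\{\|x\|\ge R_0\}\cup\bigcup_i\{1\le|\xi_i\cdot x|\le2\}.
\]

Every half-line from $0$ meets the complement of $\Sigma$. Indeed, let $\|z\|=1$ and consider the $d$ points $3^jz$, $1\le j\le d$. None lies in the first two sets. Each index $i$ excludes at most one of them, and an index with $|\xi_i\cdot z|=1$ excludes none.

For $\xi\in Z_v$, the integral curve of $H_{q_v}$ through $(0,\xi)$ is $s\mapsto(s\nabla q_v(\xi),\xi)$, with $\nabla q_v(\xi)\ne0$. Its projection therefore leaves $\Sigma$ before it leaves $Q=\{\|x\|<R_0\}$. By continuous dependence and compactness of the sphere, we can fix $\varepsilon>0$ so small that $\tau$ has no zero, and a ball $B\subset\{\chi=1\}$ around $0$, with the following property. For every $(x,\xi)\in B\times S^{d-1}$, either $q_{\tau(x)}(\xi)\ne0$, or the Hamiltonian curve of $T$ through $(x,\xi)$ reaches $Q\setminus\Sigma$ while staying in $Q$. By Theorem \ref{thm:H}, every solution of $T\nu=0$ on $Q$ which is supported in $\Sigma$ is smooth on $B$.

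Translate and dilate so that $\overline Q\subset\Omega$. Obtain $\mu$ from $\rho\tau$ by cutting off its potential away from $\overline\Omega$. Set $\sigma=\vartheta\tau/|\tau|$, where $\vartheta\in C_c^\infty(\R^d;[0,1])$ equals $1$ exactly on $\Sigma\cap\overline\Omega$. Then (P1) holds. A measure with $\psi=\sigma|\psi|$ is carried by $\{|\sigma|=1\}$, so it has the form $\tau\nu$ with $\nu$ supported in $\Sigma$. This gives (P2).

\paragraph{Case (3): one family of characteristic curves.}
We use the following consequence of the elliptic parametrix. If $P$ is elliptic, $P'$ has lower order, $\nu$ is a measure and $Pg=P'\nu$, then $g\in L^1_{\rm loc}$.

Identify $V'$ with $\R^2$ isometrically, write $a=(a_1,a_2)$, and set $p=(a_2,-a_1)$. Every field $p(\partial)w$ is free. Regularity depends only on the projection to $V'$, so we can choose a regular $v\in V'$. For $\xi_0\in Z_v$, the vector $p(\xi_0)$ is a nonzero multiple of $v$.

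Take a smooth function $S$ with $S(0)=0$ and $\nabla S(0)=\xi_0$, such that no arc of $\Gamma=\{S=0\}$ is algebraic. Set $\tau=p(\partial)(S^b)$. On $\Gamma$ we have $\tau=b!\,p(\nabla S)$, so $\nabla S\in Z_\tau$ there.

Near $0$, the vector $\tau(x)$ is regular. Hence $q_{\tau(x)}$ has a single line of real zeros, which is simple and depends smoothly on $x$. Choose local coordinates $(s,t)$ in which this line is $\R\,ds$ and $\Gamma=\{s=0\}$. Then
\[
T=P_0\,\partial_t+\sum_{j\le b-1}\gamma_j\,\partial_s^j,
\]
with $P_0$ elliptic of order $b-1$. Let $\beta\neq0$ be the coefficient of $\partial_s^{b-1}$ in $P_0$, and let $h>0$ solve $\beta\,\partial_th+\gamma_{b-1}h=0$. We obtain
\begin{equation}\label{eq:normal}
T(hg)=P\,\partial_tg+\sum_{j\le b-2}c_j(s,t)\,\partial_s^jg,
\end{equation}
with $P$ elliptic of order $b-1$.

We claim that the $c_j$ are not all identically zero. Otherwise $\psi=\tau h\,\delta(s)$ is a nonzero free $V'$-valued measure carried by $\Gamma$. On a small disc around $0$, it equals $p(\partial)w$ for some distribution $w$. The ideal generated by the coprime binary forms $a_1,a_2$ contains all monomials of large degree. So $w$ is a polynomial on each side of $\Gamma$. Moreover,
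\[
(a_1^2+a_2^2)(\partial)\,\nabla w=\nabla\big(p(\partial)\cdot\psi\big),
\]
and $b+1<2b$, so $w\in W^{1,1}_{\rm loc}$. The two polynomials therefore agree on $\Gamma$. They coincide, since $\Gamma$ is not algebraic. Thus $w$ and $\psi$ are polynomials, a contradiction.

Let $J$ be the largest index with $c_J\not\equiv0$, and let $D$ be a small ball on which $c_J\ne0$. Suppose that $g$ is a singular measure with $T(hg)=0$ on a coordinate rectangle in $D$. By \eqref{eq:normal}, $\partial_tg\in L^1_{\rm loc}$. Integrating in $t$, we see that $g$ is the sum of a locally integrable function and a measure independent of $t$. Taking singular parts gives $g=\alpha\otimes dt$, with $\alpha$ a singular measure in $s$.

Equation \eqref{eq:normal} now reads $\sum_{j\le J}c_j(\cdot,t)\,\alpha^{(j)}=0$ for each $t$. Since $c_J\neq0$, the measure $\alpha$ is smooth, and so it is zero. Lemma \ref{lem:local} applies.

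\paragraph{Case (4): divergence-free fields.}
The linear map $a$ is injective. In suitable coordinates, $V=\R^{n-d}\times\R^d$ and $W(\xi)=\R^{n-d}\times\xi^\perp$. For $d=2$ this is the gradient type, so $d\ge3$. A measure with values in $\{0\}\times\R^d$ is free exactly when it is divergence-free.

The map of Theorem \ref{thm:FK} preserves the orientation and each boundary circle, so it is isotopic to the identity. Its suspension is thus a smooth flow without fixed points on $X\cong[0,1]\times\T^2$. It preserves a smooth volume $\lambda$, which is the only invariant probability measure carried by the interior of $X$.

If $d>3$, take the product with a linear flow on $\T^{d-3}$. Choose its frequency $\theta$ so that no $j\cdot\theta$, $j\in\mathbb Z^{d-3}\setminus\{0\}$, is among the countably many eigenfrequencies of the suspension on $L^2(\lambda)$. Let $\nu$ be an invariant probability measure carried by the interior of the product. Its projection to $X$ is $\lambda$. For $j\ne0$, the projection of $e^{ij\cdot z}\nu$, where $z\in\T^{d-3}$, has a bounded density with respect to $\lambda$. This density satisfies the eigenfunction equation with frequency $j\cdot\theta$, so it vanishes. Hence $\nu=\lambda\otimes dz$.

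The torus $\T^{d-1}$ embeds in $\R^d$ with a collar, so we may identify $[0,1]\times\T^{d-1}$ with a smooth compact domain $K\subset\Omega$. We have obtained a smooth nonvanishing vector field $Y$ on $K$, tangent to $\partial K$, and a smooth invariant density $\rho>0$. Every finite invariant measure restricts to a multiple of $\rho\,dx$ on the interior $B$ of $K$.

A measure $\nu\ge0$ on $K$ is invariant exactly when $\operatorname{div}(Y\nu)=0$ in $\R^d$. Regard $Y$ as $V$-valued, and set $\mu=\mathbf 1_K\rho Y$. Extend $Y$ smoothly and without zeros to a neighborhood of $K$ in $\Omega$. Let $\sigma=\vartheta Y/|Y|$, where $\vartheta$ is a $[0,1]$-valued cutoff in that neighborhood which equals $1$ exactly on $K$. Then (P1) holds. If $\psi=\sigma|\psi|$ is free, then $|\psi|/|Y|$ is an invariant measure on $K$, so it is absolutely continuous on $B$. This gives (P2) and completes the proof of Proposition \ref{prop}. \qed

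\subsection{The refinements in Theorem \ref{thm:two}}

For (a), use the field $\tau$ of Section \ref{sec:codim2}, rescaled as in Lemma \ref{lem:local}. Keep only the measurement $\sigma$, with $y=\Phi u_0+1$. As before, every solution satisfies $Lu=\sigma|Lu|$ and $\|Lu\|_\M=\Phi u_0>0$. Thus $Lu$ is a nonzero free measure of the form $\tau\nu$, and it is smooth.

For (b), apply Proposition \ref{prop} to a ball $\Omega'$ with closure in $\Omega$. It suffices to arrange (P1) on all of $\Omega$, with $\sigma\in C_c^\infty(\Omega;V)$, without changing $\mu$ or $\sigma$ on $\Omega'$. In Case (4) this is already done. In all the other cases, $\mu$ is smooth and has no zero on $\partial\Omega'$, and Lemma \ref{lem:range} gives $\mu=Lu$ with $u$ smooth.

Take a slightly larger concentric ball $\{S>0\}$ with closure in $\Omega$, where $S(x)=R_1^2-|x-x_0|^2$, and fix $e\in U\setminus\{0\}$. Modify $u$ away from $\overline{\Omega'}$ so that $u=\exp(-1/S)\,e$ for small $S>0$ and $u=0$ for $S\le0$. For small $S>0$, we then have
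\[
Lu=S^{-2k}\exp(-1/S)\,\tau',
\]
where $\tau'$ is a polynomial map equal to $L(\nabla S)e$ on $\{S=0\}$. This is nonzero by ellipticity. So the zeros of $Lu$ in the open shell $\{S>0\}\setminus\overline{\Omega'}$ form a compact set. Let $\chi$ be a cutoff in the shell which equals $1$ near that set.

Since $n>d$, the range of the smooth map $Lu$ is a null set in $V$. Choose a small $w\in V$ with $-w$ outside this range, and a small polynomial $u_w$ with $Lu_w=w$. Then $\mu=L(u+\chi u_w)$ has no zero in the shell. Define $\sigma=\mu/|\mu|$ there, and continue it beyond $\{S=0\}$ by a cutoff of $\tau'/|\tau'|$. This gives (P1) and (P2) on $\Omega$ with $\sigma\in C_c^\infty(\Omega;V)$, and the proof of the first assertion applies. \qed

\end{document}
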